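\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\rhs}{\mathrm{rhs}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\at}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Periodic Dependency Spaces for Parameterised Boolean\\ Equation Systems with One Polynomial Counter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
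A parameterised Boolean equation system (PBES) defines predicates on data by nested least and greatest fixed points. Nagae, Sakai and Seki solved the membership problem for data-quantifier free disjunctive PBESs whose dependency space has a finite quotient. Later work removed the syntactic restrictions, but still needs a finite quotient of the dependency space or of a proof graph.

This paper exempts one parameter from the finiteness requirement. This parameter, the counter, ranges over the natural numbers. It is updated by addition, multiplication and subtraction of constants, and is tested against constants and modulo constants. It shares no expression with the other data, whose first-order theory is assumed decidable. Both connectives, both quantifiers and any alternation of fixed points are allowed. We give a procedure that computes the whole solution whenever the other data have a finite congruence.

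The main step shows that the solution is ultimately periodic in the counter. If there are no other data, the procedure always terminates, and the membership problem is 2EXPTIME-complete. It is EXPTIME-complete if the subtracted constants are written in unary.
\end{abstract}

\section{Introduction}

A \emph{parameterised Boolean equation system} (PBES)~\cite{GW} is a sequence of fixed-point equations for predicates on data. Model checking and equivalence checking of processes can both be translated into such systems.

The following PBES $\E_1$ illustrates the subject of this paper. Here $\monus$ is subtraction truncated at zero.
\[
\begin{array}{rcl}
\nu X(x:\Nat) &=& Y(x\cdot x+2)\ \wedge\ X(2\cdot x)\\
\mu Y(x:\Nat) &=& (x=0\wedge X(1))\ \vee\ (x\ge 3\wedge Y(x\monus 3))
\end{array}
\]
The least fixed point $Y$ consists of the multiples of $3$ if $X(1)$ holds, and is empty otherwise. Hence the greatest fixed point $X$ consists of the numbers not divisible by $3$.

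The \emph{membership problem} asks whether an instance such as $X(1)$ holds. It is undecidable, but it is characterised by the existence of a possibly infinite proof graph~\cite{CLW}. For data-quantifier free disjunctive PBESs, Nagae, Sakai and Seki~\cite{NSS} gave a procedure that computes the coarsest quotient of the dependency space whenever a finite quotient exists. A finite reduced proof graph can then be read off. The method was extended to existential PBESs by Nagae and Sakai~\cite{NS}, and to all PBESs by Neele, Willemse and Groote~\cite{NWG18,NWG20}, whose procedure can also stop as soon as it finds a finite reduced proof graph.

No such graph exists for $\E_1$. A proof graph for $X(1)$ contains $X(2^j)$ for every $j$, and therefore contains the paths
\[
Y(4^j+2)\to Y(4^j-1)\to\cdots\to Y(3)\to Y(0).
\]
If we merge the $Y$-vertices into finitely many classes, one of these paths closes into a cycle, which is forbidden for a least fixed point. Even a plain countdown makes partition refinement diverge~\cite{NSS,NS}. The theory of one-counter games~\cite{Serre,Hunter} handles countdowns, but not the multiplications in $\E_1$. For one register with polynomial updates, reachability is decidable~\cite{FGH}, but we know of no such result for games or for nested fixed points.

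We introduce \emph{counter PBESs}, in which one parameter is updated by $+$, $\cdot$ and subtraction of constants, and is tested against constants and modulo constants. Any other data occur in separate expressions. A counter PBES without other data, such as $\E_1$, is called \emph{pure}. Our results are as follows.
\begin{enumerate}
\item The solution of every pure counter PBES is ultimately periodic and computable (Theorems~\ref{thm:periodic} and~\ref{thm:compute}).
\item If the other data have a decidable first-order theory, we compute the solution whenever these data alone have a finite congruence (Theorem~\ref{thm:main}). The case of a constant counter covers all PBESs on which the procedure of~\cite{NSS} terminates.
\item Membership for pure counter PBESs is 2EXPTIME-complete, and EXPTIME-complete with unary subtracted constants (Theorem~\ref{thm:complete}). It becomes undecidable if we add a second counter, division by constants, or equality tests between terms.
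\end{enumerate}

\section{PBESs and Proof Graphs}

We refer to~\cite{GW,CLW} for the semantics of PBESs. A PBES $\E$ is a sequence of equations $\sigma_iX_i(d:D)=\varphi_{X_i}$ for $1\le i\le n$, where $\sigma_i\in\{\mu,\nu\}$. The right-hand sides are built from Boolean expressions and atoms $X_j(e)$ by $\wedge$, $\vee$, $\forall$ and $\exists$. All PBESs in this paper are closed, and all data domains are non-empty.

The \emph{rank} of $X_i$ counts the changes of sign in $\nu\sigma_1\cdots\sigma_i$, so it is even exactly when $\sigma_i=\nu$. A \emph{signature} is a pair $X(v)$ of a predicate variable and a value, and it has the rank of $X$. The set of signatures is $\sig(\E)$. A signature is \emph{true} if it holds in the solution of $\E$. A set $S$ of signatures \emph{satisfies} $X(v)$ if $\varphi_X$ holds at $v$ when exactly the members of $S$ are taken to hold. This relation is monotone in $S$.

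An infinite sequence of signatures is \emph{even} if the least rank that occurs infinitely often in it is even.

\begin{definition}
A \emph{proof graph} is a graph $(U,\to)$ with $U\subseteq\sig(\E)$ such that every vertex is satisfied by the set of its successors and every infinite path is even.
\end{definition}

We also use the following game $G(\E)$. At a signature $u$, Eve chooses a set $S$ that satisfies $u$, and Adam chooses the next signature from $S$. In this and all later games, a player who cannot move loses, and Eve wins an infinite play if it is even. Proof graphs are the positional winning strategies of Eve. The next theorem combines the characterisations in~\cite{CLW,BKMP} with the positional determinacy of parity games~\cite{EJ,Zielonka}.

\begin{theorem}\label{thm:known}
A signature is true if and only if Eve wins $G(\E)$ from it. There is a proof graph whose vertices are exactly the true signatures.
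\end{theorem}

\begin{lemma}\label{lem:lift}
Let $\pi:\sig(\E)\to\sig(\E')$ preserve ranks. Suppose that, for all $u$ and $S$, the set $S$ satisfies $\pi(u)$ if and only if $\pi^{-1}(S)$ satisfies $u$. Then $u$ is true if and only if $\pi(u)$ is true.
\end{lemma}
\begin{proof}
A move $S$ of Eve at $\pi(u)$ is simulated by $\pi^{-1}(S)$ at $u$, and Adam's answer is mapped by $\pi$. A move $S$ at $u$ is simulated by $\pi(S)$ at $\pi(u)$, which is legal because $S\subseteq\pi^{-1}(\pi(S))$, and Adam's answer is lifted to $S$. Corresponding plays have the same ranks.
\end{proof}

Finally, we recall progress measures~\cite{EJ,Wal,Jur}. Let $r\le n+1$ be an even upper bound on the ranks. We order tuples $\tau=(\tau_0,\dots,\tau_r)$ of ordinals lexicographically by $\le$. We write $\tau\prec_k\tau'$ if $(\tau_0,\dots,\tau_k)\le(\tau'_0,\dots,\tau'_k)$, where the inequality must be strict if $k$ is odd. The following facts are immediate from the lexicographic well-order.
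\begin{itemize}
\item[(O1)] The relation $\tau\prec_k\tau'$ is preserved by decreasing $\tau$ or increasing $\tau'$.
\item[(O2)] If $\tau\prec_j\tau'\prec_k\tau''$, then $\tau\prec_{\min(j,k)}\tau''$.
\item[(O3)] If $\tau^{i+1}\prec_{k_i}\tau^i$ for all $i\in\NN$, then $\liminf_i k_i$ is even.
\end{itemize}

\begin{lemma}\label{lem:measure}
For every proof graph $(U,\to)$, there are an ordinal $\kappa$ and a map $\rho:U\to\kappa^{r+1}$ such that $u\to u'$ implies $\rho(u')\prec_{\rank(u)}\rho(u)$.
\end{lemma}
\begin{proof}
For odd $k$, write $u\gg_k u'$ if there is a path of positive length from $u$ to $u'$ whose least rank, ignoring the last vertex, is $k$. Since infinite paths are even, there is no infinite $\gg_k$-chain. Put $\rho(u)_k=\sup\{\rho(u')_k+1\mid u\gg_k u'\}$ for odd $k$, and $\rho(u)_k=0$ for even $k$.

Let $u\to u'$, and let $k\le\rank(u)$ be odd. Then $u'\gg_k u''$ implies $u\gg_k u''$, so $\rho(u')_k\le\rho(u)_k$. If $k=\rank(u)$, then $u\gg_k u'$, and the inequality is strict.
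\end{proof}

\section{Counter PBESs}\label{sec:counter}

We divide the variables into \emph{counter variables}, which range over $\NN$, and \emph{data variables}. Data variables may have any sort, including $\Nat$ and product sorts.

\begin{definition}
\emph{Counter terms} are given by
\[
t\ ::=\ c\mid y\mid t+t\mid t\cdot t\mid t\monus c,
\]
where $c\in\NN$ and $y$ is a counter variable. A \emph{test} is $t\le c$, or $t\bmod c=c'$ with $c\ge1$, or the negation of one of these. A \emph{counter PBES} has equations $\sigma X(d:D,\,x:\Nat)=\varphi_X$, where $d$ is a data variable, $x$ is a counter variable, and
\[
\varphi\ ::=\ g\mid \mathit{test}\mid X(e,t)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\forall z\,\varphi\mid\exists z\,\varphi .
\]
Here $z$ is a variable of either kind. The formula $g$ is a first-order formula on data, and $e$ is a data expression. Neither contains counter variables. A counter PBES is \emph{pure} if it has no data parameter and no data variables, and each $g$ is $\mathrm{true}$ or $\mathrm{false}$.
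\end{definition}

We assume that bound variables differ from the parameters, and use abbreviations such as $t=c$ and $t\ge c$. Every PBES becomes a counter PBES if we replace $X(e)$ by $X(e,0)$. At the other extreme, $\E_1$ is pure. So are the countdown examples on which the procedures of~\cite{NSS,NS} are shown to diverge.

Until we return to data in Section~\ref{sec:construction}, we fix a pure counter PBES $\E$. Its set of predicate variables is $Q$, with $|Q|=n$, and its size, with constants in binary, is $s$. We use the following numbers:
\begin{itemize}
\item $w$ is $1$ plus the sum of the constants $c$ over all occurrences of $\monus c$;
\item $m$ is the product of the moduli in the tests;
\item $b$ is $w+2$ plus the largest constant $c$ in a comparison $t\le c$ (or $w+2$ if there is none).
\end{itemize}

\begin{lemma}\label{lem:term}
Let $f(y)$ be the function obtained from a counter term of $\E$ by fixing all variables except $y$. There is a polynomial $q$ with coefficients in $\NN$ such that $f(y)=q(y-w)$ for all $y\ge w$.

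Consequently, on $[w,\infty)$ the function $f$ preserves congruence modulo every number, and it is either constant or satisfies $f(y)\ge y-w$. With the other variables fixed, a test has the same truth value at all $y,y'\ge b$ with $y\equiv y'\pmod m$.
\end{lemma}
\begin{proof}
We prove the first claim by induction on the term $t$, with $w$ replaced by the sum $w_t$ of the constants subtracted in $t$. The claim then also holds for every number larger than $w_t$, because $q(z+a)$ has coefficients in $\NN$ for $a\in\NN$. This settles constants, variables, sums and products.

Consider $t\monus c$, and let $q$ be the polynomial for $t$. If $q$ is constant, we obtain a constant. Otherwise $q(c)\ge c$, so $q(z+c)-c$ has coefficients in $\NN$, and it is the required polynomial.

The consequences follow because $q(z)\ge z$ for non-constant $q$, and $b-w$ exceeds every constant with which a term is compared.
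\end{proof}

A \emph{call} of $X$ is a pair $(Y,f)$, where $Y(t)$ occurs in $\varphi_X$ and $f(x)$ is obtained from $t$ by fixing the bound variables. There may be infinitely many calls. A set $\Gamma$ of calls \emph{satisfies} $X(x)$ if $\varphi_X$ holds at $x$ when an atom is taken to hold exactly if the call it determines belongs to $\Gamma$. Thus a set $S$ of signatures satisfies $X(x)$ if and only if the set of calls $(Y,f)$ with $Y(f(x))\in S$ does.

\section{Periodic Dependency Spaces}\label{sec:space}

A reduced dependency space identifies signatures throughout the graph, which is unsound for a countdown. We keep small changes of the counter exact, and identify values only at the moment of a large jump. Put
\[
\begin{array}{lll}
h=n(r+1)w,\qquad & P^*=m\cdot 2^{(h+1)^4},\qquad & L=(2^h+h)P^*,\\[2pt]
B=L+2b, & C=B+2^hP^*, & N=B+L=C+hP^*.
\end{array}
\]
A positive multiple $P$ of $m$ is \emph{admissible} if $P\le P^*$. We write $x\sim_P y$ if $x=y$, or if $x,y\ge N$ and $x\equiv y\pmod P$.

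A call $(Y,f)$ is \emph{short} if there is an integer $c\le L$, its \emph{offset}, such that $f(x)=x+c$ for all $x\ge w$. Necessarily $c\ge-w$. All other calls are \emph{long}.

\begin{definition}
For admissible $P$, the \emph{periodic dependency space} $\Sp_P$ is the following game on $\sig(\E)$. At $X(x)$, Eve chooses a set of calls that satisfies $X(x)$, and Adam chooses a call $(Y,f)$ from it.
\begin{itemize}
\item If $x\ge B$ and the call is short, the play moves to $Y(f(x))$. This is a \emph{step}.
\item Otherwise Adam chooses $y\sim_P f(x)$, and the play moves to $Y(y)$. This is a \emph{jump}.
\end{itemize}
\end{definition}

\begin{example}
The only short call of $\E_1$ comes from $Y(x\monus3)$. Eve loses $\Sp_1$ from $X(1)$: Adam doubles the counter until it is large, and then jumps to some $Y(y)$ with $3\nmid y$. She wins $\Sp_3$ from $X(1)$, since jumps now preserve residues modulo $3$ and every countdown is exact.
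\end{example}

\begin{lemma}\label{lem:sound}
If Eve wins $\Sp_P$ from $u$, then $u$ is true.
\end{lemma}
\begin{proof}
Where her strategy chooses $\Gamma$ at $X(x)$, she plays $\{Y(f(x))\mid(Y,f)\in\Gamma\}$ in $G(\E)$. She reads Adam's answer as the choice of a call in $\Gamma$, followed in the case of a jump by $y=f(x)$.
\end{proof}

The rest of this section proves the converse for a suitable $P$. The difficulty is a circularity. If the outcomes of jumps have period $P$, then countdowns can produce winning sets whose period is a proper multiple of $P$, and these sets are again the targets of jumps. We show that this growth stops.

\begin{lemma}\label{lem:shift}
Let $P$ be admissible, and let $x,x'\ge B$ with $x\equiv x'\pmod P$. Then $X(x)$ and $X(x')$ are satisfied by the same sets of calls, and $f(x)\sim_P f(x')$ for every long call $(Y,f)$.
\end{lemma}
\begin{proof}
The tests agree at $x$ and $x'$ by Lemma~\ref{lem:term}, which gives the first claim. For the second, let $q$ be the polynomial of $f$. The claim is clear if $q$ is constant. Otherwise, as $f(x)\equiv f(x')\pmod P$, it suffices to show that $f\ge N$ on $[B,\infty)$. If $q(z)=z+a$, then $f(x)>x+L\ge N$ because the call is long. In all remaining cases $q(z)\ge2z$ for $z\ge2$, and so $f(x)\ge2(B-w)\ge N$.
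\end{proof}

We next study the part of a play between two jumps. As in~\cite{Wal}, we record the least rank seen so far. A \emph{position} is a triple $(X,k,x)\in Q\times\{0,\dots,r\}\times\NN$. For a set $A$ of positions or signatures, $[A]_P$ is its closure under replacing the counter by a $\sim_P$-equivalent value, and $A$ is \emph{$P$-closed} if $[A]_P=A$. We write $A_{\ge a}$ for the part of $A$ with counter at least $a$.

Let $I=Q\times\{0,\dots,r\}\times\{1,\dots,w\}$, so that $|I|=h$. The \emph{window} of a set $Z$ of positions at $x\ge B$ is
\[
Z\at{x}=\{(X,k,j)\in I\mid (X,k,x-j)\in Z\}.
\]

\begin{definition}
Let $a\ge B$, let $\beta\subseteq I$, and let $A$ be a set of positions. The \emph{local game} for $(a,\beta,A)$ is played on the positions $(X,k,x)$ with $x\ge a-w$.
\begin{itemize}
\item If $x<a$, the play ends, and Eve wins if and only if $(X,k,a-x)\in\beta$.
\item If $x\ge a$, Eve chooses a set of calls that satisfies $X(x)$, and Adam chooses $(Y,f)$ from it. Let $p=(Y,\min(k,\rank(X)),f(x))$. If the call is short, the play moves to $p$. If it is long, the play ends, and Eve wins if and only if $p\in A$.
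\end{itemize}
An infinite play is judged by the ranks of its predicate variables. We write $\Win(a,\beta,A)$ for the set of positions from which Eve wins. Its window at $a$ is $\beta$.
\end{definition}

\begin{lemma}[Comparison]\label{lem:compare}
Let $Z=\Win(a,\beta,A)$ and $Z'=\Win(a',\beta',A')$, where $A\subseteq A'$ and $A'$ is $P$-closed for an admissible $P$. Let $x\ge a$, $x'\ge a'$ and $x\equiv x'\pmod P$. If $Z\at{x}\subseteq Z'\at{x'}$, then $Z\at{x+i}\subseteq Z'\at{x'+i}$ for all $i\ge0$.
\end{lemma}
\begin{proof}
We show that $(X,k,x+i)\in Z$ implies $(X,k,x'+i)\in Z'$ for all $i\ge-w$. For $i<0$ this is the hypothesis. For $i\ge0$, Eve copies her winning strategy into the second game, shifted by $x'-x$, as long as the counter in the first game is at least $x$. Her moves are legal by Lemma~\ref{lem:shift}.

If Adam chooses a long call, its target in the first game lies in $A\subseteq A'$. By Lemma~\ref{lem:shift} and $P$-closedness, its target in the second game lies in $A'$ too. If a short call takes the first counter below $x$, it reaches a position of $Z$ with counter at least $x-w$. The copy of that position lies in $Z'$ by the hypothesis, and Eve switches to a winning strategy there. In every other case the two plays have the same winner.
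\end{proof}

Taking $x=x'=a=a'$ shows that $\Win(a,\beta,A)$ is monotone in $\beta$ and in closed sets $A$. Taking $Z=Z'$ shows that an inclusion between two windows of $Z$ at congruent places persists when both places move up by the same amount. The same then holds for an equality.

\begin{lemma}\label{lem:eventual}
Let $P$ be admissible, let $A$ be $P$-closed, and let $Z=\Win(B,\beta,A)$. There is $c$ with $1\le c\le2^h$ such that $Z\at{x+cP}=Z\at{x}$ for all $x\ge C$.
\end{lemma}
\begin{proof}
Two of the windows $Z\at{B+jP}$ with $0\le j\le2^h$ coincide, and $B+2^hP\le C$. Apply Lemma~\ref{lem:compare}.
\end{proof}

Now fix a proof graph $(U,\to)$ on the set of all true signatures, and a map $\rho:U\to\kappa^{r+1}$ as in Lemma~\ref{lem:measure}. For $u=X(x)\in U$, let $\Gamma_u$ be the set of calls $(Y,f)$ of $X$ with $u\to Y(f(x))$. This set satisfies $u$. For $\tau\in\kappa^{r+1}$ and admissible $P$, put
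\[
W_\tau=\{(X,k,x)\mid X(x)\in U,\ \rho(X(x))\prec_k\tau\},
\qquad
Z^P_\tau=\Win\bigl(B,\,W_\tau\at{B},\,[W_\tau]_P\bigr).
\]
We assume no regularity of the sets $W_\tau$. What we use is that they form a chain: by (O1), $W_\tau$ increases with $\tau$. Hence $Z^P_\tau$ increases with $\tau$. It decreases when $P$ is replaced by a multiple, because $[W_\tau]_P$ does.

\begin{lemma}\label{lem:follow}
If $a\ge B$, $W_\tau\at{a}\subseteq\beta$ and $W_\tau\subseteq A$, then $(W_\tau)_{\ge a-w}\subseteq\Win(a,\beta,A)$.
\end{lemma}
\begin{proof}
At $(X,k,x)\in W_\tau$ with $x\ge a$, Eve plays $\Gamma_{X(x)}$. By Lemma~\ref{lem:measure} and (O2), the target of every call in this set lies in $W_\tau$. So she wins the finite plays. An infinite play follows a path of the proof graph, and is therefore even.
\end{proof}

The windows $W_\tau\at{C}$ form a chain of subsets of $I$, so they take at most $h+1$ values. For each value, take the least $\tau$ that attains it, and let $T$ be the set of these tuples. Then $|T|\le h+1$, and $T$ does not depend on $P$. We first find a period that suits the members of $T$, and then show that it suits every $\tau$.

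\begin{lemma}\label{lem:seed}
There is an admissible $P$ such that $Z^P_\tau\at{C+P}=Z^P_\tau\at{C}$ for all $\tau\in T$.
\end{lemma}
\begin{proof}
Let $\ell=h(h+1)$. Define $P_0=m$ and
\[
P_{i+1}=P_i\prod_{\tau\in T}c_{i,\tau}\qquad(0\le i\le\ell),
\]
where $c_{i,\tau}$ is the number given by Lemma~\ref{lem:eventual} for $Z^{P_i}_\tau$. Each product is at most $2^\ell$, and $\ell(\ell+1)\le(h+1)^4$. So $P_0,\dots,P_{\ell+1}$ are all admissible.

For each $\tau\in T$, the window $Z^{P_i}_\tau\at{C}$ decreases with $i$, and the sizes of these windows sum to at most $\ell$. Hence there is $i\le\ell$ such that none of them changes from $i$ to $i+1$. Let $P=P_{i+1}$.

Fix $\tau\in T$, and write $Z=Z^P_\tau$ and $Z'=Z^{P_i}_\tau$. Since $c_{i,\tau}P_i$ divides $P$, we have
\[
Z\at{C+P}\subseteq Z'\at{C+P}=Z'\at{C}=Z\at{C}.
\]
By Lemma~\ref{lem:compare}, the sequence $(Z\at{C+jP})_{j\ge0}$ is decreasing. By Lemma~\ref{lem:eventual}, it is periodic from its first term. It is therefore constant.
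\end{proof}

\begin{lemma}\label{lem:key}
Let $P$ be as in Lemma~\ref{lem:seed}. Then $([W_\tau]_P)_{\ge B}\subseteq Z^P_\tau$ for every $\tau\in\kappa^{r+1}$.
\end{lemma}
\begin{proof}
Below $N$, the sets $[W_\tau]_P$ and $W_\tau$ agree, so Lemma~\ref{lem:follow} gives the claim there. It remains to treat counters at least $N$.

Choose $\eta\in T$ with $\eta\le\tau$ and $W_\eta\at{C}=W_\tau\at{C}$. Put
\[
\beta=Z^P_\eta\at{C},\qquad V=\Win(C,\beta,[W_\tau]_P).
\]
We show three properties of $V$.

First, $(W_\tau)_{\ge C}\subseteq V$. Indeed, Lemma~\ref{lem:follow} for $\eta$ gives $W_\tau\at{C}=W_\eta\at{C}\subseteq\beta$, so the same lemma applies to $\tau$ with $a=C$.

Second, $V\subseteq Z^P_\tau$. Indeed, $V\at{C}=Z^P_\eta\at{C}\subseteq Z^P_\tau\at{C}$, and Lemma~\ref{lem:compare} applies with $x=x'=C$.

Third, $V_{\ge N}$ is $P$-closed. Since $[W_\eta]_P\subseteq[W_\tau]_P$ and $Z^P_\eta\at{C}=V\at{C}$, Lemmas~\ref{lem:seed} and~\ref{lem:compare} give
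\[
V\at{C}=\beta=Z^P_\eta\at{C+P}\subseteq V\at{C+P}.
\]
Comparing $V$ with itself, we see that $(V\at{C+jP})_{j\ge0}$ is an increasing sequence of subsets of $I$. So its terms for $j$ and $j+1$ agree for some $j\le h$. As $C+hP\le N$, Lemma~\ref{lem:compare} gives $V\at{x}=V\at{x+P}$ for all $x\ge N$.

The three properties together give $([W_\tau]_P)_{\ge N}=[(W_\tau)_{\ge N}]_P\subseteq V\subseteq Z^P_\tau$.
\end{proof}

We can now join the local strategies.

\begin{theorem}\label{thm:periodic}
For every pure counter PBES there is an admissible $P$ with the following properties.
\begin{enumerate}
\item A signature is true if and only if Eve wins $\Sp_P$ from it.
\item If $x\sim_P y$, then $X(x)$ and $X(y)$ have the same truth value for every $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $P$ from Lemma~\ref{lem:seed}. We show that Eve wins $\Sp_P$ from every signature in $[U]_P$. Lemma~\ref{lem:sound} then gives $[U]_P=U$, and both claims follow.

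For $X(x)\in[U]_P$, let $\alpha(X(x))$ be the least $\rho(X(y))$ with $y\sim_P x$ and $X(y)\in U$. By (O1),
\begin{equation}\label{eq:alpha}
(X,k,x)\in[W_\tau]_P\quad\Longleftrightarrow\quad X(x)\in[U]_P\ \text{ and }\ \alpha(X(x))\prec_k\tau .
\end{equation}
Eve plays in phases. Suppose that a phase starts at $u=X(x)\in[U]_P$, and let $\tau=\alpha(u)$.

If $x<B$, then $u\in U$ and $\tau=\rho(u)$. Eve plays $\Gamma_u$, and the phase ends with the resulting jump. This jump leads to some $u'\in[U]_P$ with $\alpha(u')\prec_{\rank(u)}\tau$, by Lemma~\ref{lem:measure} and (O1).

If $x\ge B$, then $(X,r,x)\in[W_\tau]_P$ by~\eqref{eq:alpha}, since $r$ is even. By Lemma~\ref{lem:key}, Eve wins the local game that defines $Z^P_\tau$ from $(X,r,x)$. She follows a winning strategy for it. The phase ends after the first jump, or after a step to a counter below $B$. Let $u'=Y(y)$ be the signature reached, and let $k$ be the least rank seen in the phase before reaching it. After a step we have $(Y,k,y)\in W_\tau$. After a jump we have $(Y,k,y)\in[W_\tau]_P$, whichever $y$ Adam has chosen. By~\eqref{eq:alpha}, $u'\in[U]_P$ and $\alpha(u')\prec_k\tau$.

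Thus Eve can always move. If some phase is infinite, the play is even because she follows a winning local strategy. If there are infinitely many phases, with starting signatures $u_i$ and least ranks $k_i$, then $\alpha(u_{i+1})\prec_{k_i}\alpha(u_i)$ for all $i$. The play is then even by (O3).
\end{proof}

\section{Construction of Solutions}\label{sec:construction}

This section turns Theorem~\ref{thm:periodic} into a procedure. We treat pure systems first, then add a partition refinement for the data, and finally prove soundness and completeness.

The space $\Sp_P$ is infinite, but it can be played on a stack. In a \emph{pushdown parity game}, each control state has an owner and a priority. A move reads the state and the top symbol, changes the state, and pushes one symbol, pops one, or leaves the stack alone. Walukiewicz~\cite{Wal} showed that, with $p$ states, $k$ stack symbols and $l$ priorities, the winner from the initial configuration can be computed in time $(k\,2^{pl})^{O(l)}$. To benefit from this bound, we keep all large information in the stack alphabet.

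\begin{lemma}\label{lem:pushdown}
For admissible $P$, the winner of $\Sp_P$ from $X(x_0)$ can be computed in time $2^{(sw+\log(x_0+1))^{O(1)}}$.
\end{lemma}
\begin{proof}
We first make the choices in a round finite. Let $M=N+w$ and $R=\{0,\dots,M+P-1\}$. Put $\hat y=y$ if $y<M$. Otherwise let $\hat y\in R$ be the least number that is at least $M$ and congruent to $y$ modulo $P$. By Lemma~\ref{lem:term}, replacing the value $y$ of one variable by $\hat y$ preserves the truth value of every test and the $\sim_P$-class of every term.

For a bound variable, this replacement also preserves whether a call is short, and its offset. To see this, note that $z+a$ is the only polynomial over $\NN$ with values $a,a+1,a+2$ at $0,1,2$. So $(Y,f)$ is short with offset $c\le L$ if and only if $f(w+i)=w+i+c$ for $i=0,1,2$. These three values are less than $N$, where $\sim_P$ is equality.

A round of $\Sp_P$ can be played as the usual evaluation game of $\varphi_X$, in which Eve resolves $\vee$ and $\exists$, and Adam resolves $\wedge$ and $\forall$. Indeed, $\Gamma$ satisfies $X(x)$ exactly if Eve can force the evaluation to end in a true test, in $\mathrm{true}$, or in a call from $\Gamma$. By the two paragraphs above, the quantifiers may be restricted to $R$. Moreover, $\hat x$ and the chosen values determine the tests, whether the move is a step or a jump, the offset of a step, and the target class of a jump.

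We use stack symbols of three kinds: \emph{reset}, \emph{unit} and \emph{work}. A stack represents the number $x$ of unit symbols above its topmost reset symbol. Each symbol stores $\hat x$ for the stack up to and including itself, together with auxiliary information. The moves are as follows.
\begin{itemize}
\item The evaluation game is played by pushing work symbols. Each stores a subformula and values in $R$ for the bound variables.
\item A step with offset $c>0$ pushes $c$ unit symbols. The number still to be pushed is stored in the symbols.
\item A step with offset $c\le0$ pops until $|c|\le w$ unit symbols have been removed. This number is counted in the control state.
\item A jump pushes a reset symbol and then unit symbols, all storing the target class. If this class is a singleton, pushing stops at its element. Otherwise Adam may stop whenever the represented number is in the class.
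\item The initial stack is built by pushing a reset symbol and $x_0$ unit symbols, counted as in the second item.
\end{itemize}
The state that starts the evaluation of $\varphi_X$ has priority $\rank(X)$. Auxiliary states have the even priority $r$, so Adam loses if he pushes for ever. A finished play moves to a sink of the appropriate parity.

This pushdown game has the same winner as $\Sp_P$. It has $O(nw)$ states, $O(n)$ priorities and $(M+P+x_0)^{O(s)}$ stack symbols. Since $\log(M+P)=O(h^4+s)$ and $h=O(s^2w)$, the bound follows from~\cite{Wal}.
\end{proof}

\begin{theorem}\label{thm:compute}
For a pure counter PBES, one can compute in time $2^{(sw)^{O(1)}}$ numbers $N$ and $P$ such that $X(x)$ and $X(x+P)$ agree for all $X$ and all $x\ge N$, together with the truth values of all $X(x)$ with $x<N+P$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sound} and Theorem~\ref{thm:periodic}, a signature is true if and only if Eve wins $\Sp_P$ from it for some admissible $P$. We decide this for all $X(x)$ with $x<N+2P^*$ by Lemma~\ref{lem:pushdown}. We then choose $P\le P^*$ such that $X(x)$ and $X(x+P)$ agree for all $X$ and all $x\in[N,N+P^*)$. By Theorem~\ref{thm:periodic}, the solution has some period at most $P^*$ on $[N,\infty)$. Hence such a $P$ exists, and the agreement extends to all $x\ge N$.
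\end{proof}

Without quantifiers, we can also allow negative values and coefficients.

\begin{corollary}\label{cor:integers}
Membership is decidable for quantifier-free PBESs with a single integer parameter $x$ whose atoms are $X(p(x))$, tests $p(x)\le0$ and $p(x)\bmod c=c'$, and negated tests, where $p\in\mathbb{Z}[x]$.
\end{corollary}
\begin{proof}
Replace $X$ by two predicates $X^+$ and $X^-$ on $\NN$ of the same rank, standing for $X(x)$ and $X(-x)$. By Taylor's formula, we can find $a\in\NN$ such that every non-zero polynomial $p(\pm(z+a))$, with $p$ from the PBES, equals $\varepsilon q(z)$ for a sign $\varepsilon$ and a polynomial $q$ over $\NN$ with $q(0)>0$. For $x\ge a$, the sign tests are then constant, the congruence tests become tests on $q(x\monus a)$, and $Y(p(\pm x))$ becomes $Y^\varepsilon(q(x\monus a))$. The zero polynomial and the finitely many cases $x<a$ are written out with constants. This gives a pure counter PBES, and Lemma~\ref{lem:lift} applies to $X^\pm(x)\mapsto X(\pm x)$.
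\end{proof}

We now let $\E$ be an arbitrary counter PBES. Let $\mathcal{A}$ be the set of pairs $X(v)$, where $v$ is a value of the data parameter. Let $\equiv$ be an equivalence of finite index on $\mathcal{A}$ that relates only elements of equal rank. We use its classes as predicate variables.

For a subformula $\varphi$ and an environment $\delta$ for the data variables, we define a pure formula $\varphi^\delta$ as follows.
\begin{itemize}
\item $g^\delta$ is the truth value of $g$ under $\delta$, and tests are unchanged.
\item $X(e,t)^\delta$ is $K(t)$, where $K$ is the class of $X(v)$ and $v$ is the value of $e$ under $\delta$.
\item The operation commutes with $\wedge$, $\vee$ and quantifiers over counter variables.
\item For a data variable $z$, we put $(\exists z\,\varphi)^\delta=\bigvee_v\varphi^{\delta[v/z]}$ and $(\forall z\,\varphi)^\delta=\bigwedge_v\varphi^{\delta[v/z]}$.
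\end{itemize}
We identify formulas that are equal by the laws of propositional logic, applied also under quantifiers. This identification is decidable, by comparing normal forms from the inside out. It preserves meaning, and it is preserved by any renaming of predicate variables.

By induction on $\varphi$, the formula $\varphi^\delta$ takes only finitely many values as $\delta$ varies, so the last clause involves only finitely many operands. The same induction shows that, given first-order definitions of the classes, we can compute first-order conditions on $\delta$ under which each value is taken. For example, suppose that $\varphi^\delta$ is $\psi_j$ under the condition $\chi_j$. Then $(\exists z\,\varphi)^\delta$ is $\bigvee_{j\in J}\psi_j$ under the condition $\bigwedge_{j\in J}\exists z\,\chi_j\wedge\bigwedge_{j\notin J}\neg\exists z\,\chi_j$.

We write $\rhs_\equiv(X(v))$ for $\varphi_X^\delta$, where $\delta$ assigns $v$ to the data parameter.

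\begin{definition}
The relation $\equiv$ is a \emph{finite congruence} if $u\equiv u'$ implies $\rhs_\equiv(u)=\rhs_\equiv(u')$. In that case, the \emph{quotient} $\E/{\equiv}$ is the pure counter PBES with one equation $\sigma K(x:\Nat)=\rhs_\equiv(u)$ for each class $K$, where $u\in K$ and $\sigma$ is the sign of $u$. The equations are ordered by rank.
\end{definition}

This definition places no finiteness condition on the counter.

\begin{lemma}\label{lem:quotient}
Let $\equiv$ be a finite congruence, and let $K$ be the class of $X(v)$. Then $X(v,x)$ is true in $\E$ if and only if $K(x)$ is true in $\E/{\equiv}$.
\end{lemma}
\begin{proof}
The map $\pi:X(v,x)\mapsto K(x)$ preserves ranks. By induction on $\varphi$, for all values of the counter variables, $\varphi$ holds under $\delta$ and $\pi^{-1}(S)$ if and only if $\varphi^\delta$ holds under $S$. So Lemma~\ref{lem:lift} applies.
\end{proof}

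Our procedure has two parts. The first follows the refinement scheme of~\cite{NSS,NWG18}.
\begin{enumerate}
\item Let $\equiv_0$ be equality of ranks on $\mathcal{A}$. Put $u\equiv_{j+1}u'$ if $u\equiv_j u'$ and $\rhs_{\equiv_j}(u)=\rhs_{\equiv_j}(u')$. Represent classes by first-order formulas, discard the empty ones, and stop when no class is split.
\item Apply Theorem~\ref{thm:compute} to the quotient by the final relation.
\end{enumerate}

\begin{lemma}\label{lem:refine}
Every finite congruence $\approx$ is contained in every $\equiv_j$.
\end{lemma}
\begin{proof}
This holds for $j=0$ by definition. If it holds for $j$, then $\rhs_{\equiv_j}(u)$ is obtained from $\rhs_\approx(u)$ by renaming each $\approx$-class to the $\equiv_j$-class that contains it. Hence $u\approx u'$ implies $\rhs_{\equiv_j}(u)=\rhs_{\equiv_j}(u')$, and so $u\equiv_{j+1}u'$.
\end{proof}

We arrive at the main result.

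\begin{theorem}\label{thm:main}
Let $\E$ be a counter PBES whose data have a decidable first-order theory. The procedure terminates if and only if $\E$ has a finite congruence. In that case it returns the coarsest finite congruence $\equiv$, numbers $N$ and $P$, and a finite table that gives the whole solution of $\E$. The truth value of $X(v,x)$ depends only on the $\equiv$-class of $X(v)$ and the $\sim_P$-class of $x$, and the table lists it for each such pair of classes.
\end{theorem}
\begin{proof}
Each refinement is effective by the assumption on the data. If no class is split, then $\equiv_j$ is a finite congruence, and it is the coarsest one by Lemma~\ref{lem:refine}. Conversely, if a finite congruence exists, then its index bounds the index of every $\equiv_j$ by the same lemma, so the refinement stops. The remaining claims follow from Lemma~\ref{lem:quotient} and Theorem~\ref{thm:compute}.
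\end{proof}

\begin{corollary}\label{cor:source}
The procedure solves every pure counter PBES. Over data with a decidable first-order theory, it also solves every data-quantifier free disjunctive PBES that has a finite reduced dependency space in the sense of~\cite{NSS}.
\end{corollary}
\begin{proof}
A pure system has a one-element data domain, so equality is a finite congruence.

In the second case, the right-hand sides have the form $\bigvee_k\bigl(g_k(d)\wedge X_{a_k}(f_k(d))\bigr)$, and we give every atom the counter term $0$. A finite reduced dependency space yields an equivalence of finite index in which related signatures have the same predicate variable, satisfy the same guards $g_k$, and have related successors for each satisfied guard. Such an equivalence is a finite congruence.
\end{proof}

\section{An Example: Alternating Turing Machines}

In this section we encode alternating computations in a single counter. The encoding shows that the complexity in Theorem~\ref{thm:compute} is unavoidable. Multiplication lets us append a digit to the counter. We cannot remove a digit, but we can read one.

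Fix $K\ge1$, and consider the following equations.
\[
\begin{array}{rcl}
\mu\,\mathit{Div}(y)&=&y\bmod K=0\ \vee\ (\mathit{Zero}(y\monus1)\wedge\mathit{Div}(y\monus1))\\
\mu\,\mathit{NDiv}(y)&=&y\bmod K\ne0\ \wedge\ (\mathit{One}(y\monus1)\vee\mathit{NDiv}(y\monus1))\\
\mu\,\mathit{One}(y)&=&y\ge K\wedge\bigl((\mathit{Div}(y)\wedge\mathit{Zero}(y\monus K))\vee(\mathit{NDiv}(y)\wedge\mathit{One}(y\monus K))\bigr)\\
\mu\,\mathit{Zero}(y)&=&y<K\vee(\mathit{Div}(y)\wedge\mathit{One}(y\monus K))\vee(\mathit{NDiv}(y)\wedge\mathit{Zero}(y\monus K))
\end{array}
\]
Bits and digits are numbered from $0$, starting with the least significant one.

\begin{lemma}\label{lem:bits}
Let $y=Kx+i$ with $0\le i<K$. Then $\mathit{Div}(y)$ holds if and only if $2^i$ divides $x$, and $\mathit{One}(y)$ holds if and only if bit $i$ of $x$ is $1$. The predicates $\mathit{NDiv}$ and $\mathit{Zero}$ are their complements.
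\end{lemma}
\begin{proof}
We use induction on $y$, treating $\mathit{Div}$ and $\mathit{NDiv}$ first. Their case $i=0$ is clear. For $i>0$, the number $2^i$ divides $x$ exactly if $2^{i-1}$ does and bit $i-1$ of $x$ is $0$. For the other two predicates, all bits of $0$ are $0$, and for $x>0$ the numbers $x-1$ and $x$ differ in bit $i$ exactly if $2^i$ divides $x$.
\end{proof}

\begin{theorem}\label{thm:complete}
The membership problem for pure counter PBESs is 2EXPTIME-complete when constants are written in binary. It is EXPTIME-complete when the subtracted constants are written in unary. Both lower bounds hold without quantifiers, with linear terms only, and with least fixed points only.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:compute}, since $w$ is at most exponential, respectively linear, in the input length.

For the first lower bound, recall that 2EXPTIME equals alternating exponential space~\cite{CKS}. Fix an alternating machine with an exponential space bound. We may assume that all its computations halt, that each non-halting configuration has a first and a second successor, and that it uses only the input cells and cells to their left.

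On a given input, a configuration is a word of an exponential length $E\ge3$ that ends in a marker $\#$, which the head never visits. The cell under the head also carries the state. We identify cell contents with digits in a fixed base $2^l$, where the blank is $0$. Each cell of the $i$th successor is a function $\mathit{next}_i(a_1,a_2,a_3)$ of the old cell $a_2$ and its two neighbours. The value is $\#$ if $a_2=\#$, and it is the same for all left neighbours $a_1$ that do not carry the head.

Put $K=l(E+1)$. For $j\le E$, Lemma~\ref{lem:bits} expresses ``digit $j$ of $x$ is $a$'' as a conjunction $\mathit{dig}_{j,a}(x)$ of $l$ atoms of the form $\mathit{One}(K\cdot x+c)$ or $\mathit{Zero}(K\cdot x+c)$.

For each state $q$, we add an equation $\mu\,\mathit{Acc}_q(x)=\psi_q$. The formula $\psi_q$ is $\mathrm{true}$ if $q$ is accepting and $\mathrm{false}$ if $q$ is rejecting. Otherwise it is the disjunction (for existential $q$) or the conjunction (for universal $q$) of $\mathit{Wr}_{1,q}(x)$ and $\mathit{Wr}_{2,q}(x)$. These predicates append a successor configuration:
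\[
\mu\,\mathit{Wr}_{i,q}(x)=\bigvee_{a_1,a_2,a_3}\Bigl(\mathit{dig}_{E,a_1}(x)\wedge\mathit{dig}_{E-1,a_2}(x)\wedge\mathit{dig}_{E-2,a_3}(x)\wedge F(2^l\cdot x+a)\Bigr).
\]
Here $a=\mathit{next}_i(a_1,a_2,a_3)$. The predicate $F$ is $\mathit{Acc}_q$ if $a=\#$, it is $\mathit{Wr}_{i,q'}$ if $a$ carries the state $q'$, and it is $\mathit{Wr}_{i,q}$ otherwise.

Suppose that the last $E$ digits of $x$ spell a reachable configuration with state $q$, and that digit $E$ is $\#$ or blank. Number the cells from $0$, starting on the left. After $j<E$ digits have been appended, cell $j$ of the old configuration is digit $E-1$, and its neighbours are digits $E$ and $E-2$. At the two ends, the digit outside the configuration does not affect $\mathit{next}_i$. So, if $q$ is non-halting, $\mathit{Wr}_{i,q}(x)$ is equivalent to $\mathit{Acc}_{q'}(x')$, where $x'$ is $x$ followed by the $i$th successor and $q'$ is the state of that successor. By induction on the height of the computation tree, $\mathit{Acc}_q(x)$ holds exactly if the configuration is accepting.

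The leading blanks of the initial configuration are zeros, so its code has polynomial length. The PBES has polynomial size as well, which proves the first lower bound.

For the second, we apply the same construction to alternating polynomial space, which equals EXPTIME~\cite{CKS}. The subtracted constants $1$ and $K$ are then polynomially bounded.
\end{proof}

The standard simulations of counter machines~\cite{Minsky} explain the restrictions in our definition.

\begin{proposition}
Membership for pure counter PBESs becomes undecidable if any one of the following is allowed: a second counter parameter, terms $\lfloor t/c\rfloor$, or tests $t=t'$.
\end{proposition}
\begin{proof}
Halting of a two-counter machine is expressed by one $\mu$-equation for each instruction, using two counter parameters. With division, we store the counters $i$ and $j$ as $x=2^i3^j$. Zero tests become tests modulo $2$ and $3$, and updates become multiplications and exact divisions by $2$ and $3$. With equality tests, an exact division is expressed by $\exists y\,(x=c\cdot y\wedge X(y))$.
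\end{proof}

\section{Related Work}

The closest work on PBESs is the line of quotienting procedures that begins with~\cite{NSS}. Corollary~\ref{cor:source} covers that paper. The finite quotients of~\cite{NS} are also finite congruences in our sense, as are the finite bisimulation quotients of~\cite{NWG18,NWG20} for PBESs in the normal form used there. In both cases, related signatures depend on the same classes through the same connectives. The local variant in~\cite{NWG18,NWG20} is incomparable with our procedure. It can succeed when the data have no finite congruence, whereas ours needs no finite reduced proof graph. The refinement part of our procedure adapts these methods; the new ingredient is Theorem~\ref{thm:periodic}.

For one counter with additive updates only, Serre~\cite{Serre} showed that parity games are in PSPACE. With binary constants, $\mu$-calculus model checking and games are EXPSPACE-complete~\cite{GHOW,Hunter}. G\"oller and Lohrey~\cite{GL} proved explicit periodicity bounds for CTL on one-counter processes. Decidability in this setting also follows from the decidability of monadic second-order logic on pushdown graphs. That route is closed for counter PBESs, because this logic is undecidable on $\NN$ with successor and doubling~\cite{Robinson}.

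Finkel, G\"oller and Haase~\cite{FGH} proved that reachability is PSPACE-complete for one register with polynomial updates, and Fremont~\cite{Fremont} treated reachability under affine maps. The idea that only residues matter after a large expanding update comes from this setting. Corollary~\ref{cor:integers} extends decidability for one such register from reachability to parity games and the modal $\mu$-calculus.

Our proofs use several standard tools. These are progress measures~\cite{EJ,Jur}, the recording of least ranks and the solution of pushdown games~\cite{Wal}, and abstraction in which the opponent resolves the lost information (see~\cite{CGWW} for abstraction of PBESs). Soundness of such an abstraction is routine. Lemmas~\ref{lem:seed} and~\ref{lem:key} show that ours is also exact for a bounded period.

General solvers for first-order fixed-point logic reduce validity to the synthesis of invariants and well-founded or parity relations~\cite{UTGK,KU}. These reductions are sound and complete for a much larger language, but the resulting constraint problems are undecidable in general.

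\section{Conclusions}

We have shown that a counter PBES over data with a decidable theory can be solved as soon as its data have a finite congruence. No finite quotient is needed for the counter, and a finite reduced proof graph need not exist. For pure systems, the solution is always ultimately periodic, and we have determined the complexity of membership.

The thresholds in Section~\ref{sec:space} are worst-case bounds, and we have not implemented the procedure. Lemma~\ref{lem:sound} does not depend on their values, so an implementation could start with small thresholds and enlarge them on demand. Combining this with a local refinement of the data is left for future work.

\end{document}
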